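\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\tw}{\widetilde{\omega}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\meas}{\mathfrak{m}}

\title{Neural Network Approximation on Polytopes:\\ A Short Proof with Two Hidden Layers}
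\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhang, Zeng, and Fan showed that a continuous function on a convex polytope can be approximated, outside a set of small measure, by a ReLU network supported in the polytope, with an error governed by the Ditzian--Totik modulus of continuity. Their proof builds a kernel polynomial and then emulates it by a network. We give a short elementary proof that needs neither step. The polytope is cut into thin columns along Chebyshev grids, the function is interpolated linearly along each column, and two neurons switch each interpolant off outside its column. The argument applies to every convex polytope, simple or not. It also gives a stronger result: the depth drops from $\cO(\log N)$ to two, the width is $\cO(N+N^{d-1})$, and the error is at most $d$ times the modulus at $1/N$.
\end{abstract}

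\section{Introduction}

Approximation theory for neural networks relates the size of a network to the accuracy it can reach. Most error bounds for continuous functions are stated on a cube and use the ordinary modulus of continuity. Li, Zhang, Zeng, and Fan \cite{LZZF} obtained a bound on convex polytopes in terms of the Ditzian--Totik modulus, which is more tolerant of singularities at the boundary. Their network vanishes outside the polytope, so that networks on adjacent polytopes can be added. Two features of their argument account for most of its length.
\begin{itemize}
\item The target is first replaced by a polynomial. This calls for a Jackson-type kernel, estimates of its moments and coefficients, and a quoted comparison between two moduli of continuity.
\item ReLU networks cannot multiply exactly. The polynomial and the gluing of the local pieces are therefore emulated by approximate products, whose errors must be followed through the network.
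\end{itemize}

Both features can be removed. The modulus in question is of first order, and it directly bounds the oscillation of the target on each cell of a Chebyshev grid. Linear interpolation along one grid direction is then accurate enough, and a ReLU layer performs such interpolation exactly.

\subsection{Main results}

Throughout, a polytope is the convex hull of finitely many points of $\R^d$ and has nonempty interior. Lebesgue measure is denoted by $\meas$.

\begin{theorem}\label{thm:main}
For every polytope $K\subseteq\R^d$ there is a constant $C_K$ with the following property. Given a continuous $f:K\to\R$, an integer $N\ge1$, and $\varepsilon>0$, there are a compact set $K'\subseteq K$ with $\meas(K\setminus K')<\varepsilon$ and a ReLU network $\tf:\R^d\to\R$ with two hidden layers, of widths at most $C_KN$ and $C_KN^{d-1}$, such that $\tf=0$ outside $K$ and
\begin{equation}\label{eq:main}
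\sup_{\bx\in K'}|\tf(\bx)-f(\bx)|\le d\;\tw_K\!\left(f,N^{-1}\right).
\end{equation}
\end{theorem}

The modulus $\tw_K$ is the one used in \cite{LZZF}. Let $\mathcal{E}^K$ be the set of unit vectors parallel to edges of $K$. A point $\bx\in K$ divides the chord of $K$ through $\bx$ in direction $\be$ into two segments, and $\td_K(\be,\bx)$ is the geometric mean of their lengths. Then
\begin{equation}\label{eq:modulus}
\tw_K(f,t)=\sup\left|f\!\left(\bx+\tfrac h2\,\td_K(\be,\bx)\,\be\right)-f\!\left(\bx-\tfrac h2\,\td_K(\be,\bx)\,\be\right)\right|,
\end{equation}
where the supremum runs over all $\bx\in K$, $\be\in\mathcal{E}^K$, and $0<h\le t$ for which both arguments lie in $K$.

The main theorem of Li et al.\ \cite[Theorem 1.1]{LZZF} has the same hypotheses, support condition, and exceptional set. It allows width $\cO(\max\{N^3,N^{d-1}\log N\})$, depth $\cO(\log N)$, and error $\cO(\tw_K(f,N^{-1})+N^{-\alpha})$ for a given $\alpha>0$. Theorem~\ref{thm:main} thus implies it for all $d$ and $\alpha$. The present proof offers three gains.
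\begin{enumerate}[i)]
\item \textbf{An elementary argument.} The only analytic estimate comes from the addition formula for the cosine. The only results quoted are textbook facts on convex sets.
\item \textbf{A smaller network and error.} Two ordinary hidden layers suffice, without the links inside layers used in \cite{LZZF}. The term $N^{-\alpha}$ disappears, and the constant in \eqref{eq:main} does not depend on $K$ or $f$.
\item \textbf{All polytopes at once.} Vertices with more than $d$ edges need no separate treatment.
\end{enumerate}

\subsection{Advantages of column decomposition}

A grid with $\cO(N)$ steps in each direction has $\cO(N^d)$ cells. Spending one neuron on each cell would exceed the width allowed in \cite{LZZF} when $d\ge4$. The same grid has only $\cO(N)$ hyperplanes and $\cO(N^{d-1})$ columns, a column being a stack of cells in the last coordinate direction. We spend the first layer on the hyperplanes and the second on the columns. The $\cO(N^d)$ samples of $f$ are stored in the weights between the two layers.

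The columns are also disjoint, so the local approximations are glued by plain addition. This replaces the recursive gluing by approximate products in \cite[Section 5]{LZZF}, and it adds no error on $K'$.

\subsection{Related Work}

The ingredients of the proof come from two bodies of work.

\textbf{Approximation on polytopes.}
The modulus \eqref{eq:modulus} is due to Ditzian and Totik \cite[Chapter 12]{DT}; see also \cite[Section 12]{Ditzian}. They treated simple polytopes, in which exactly $d$ edges meet at each vertex. Totik \cite{Totik} proved a Jackson theorem on general polytopes by a much longer argument, which we do not use. It is classical in this theory that the step in \eqref{eq:modulus} matches the spacing of Chebyshev nodes, and Theorem~\ref{thm:cell} is an explicit form of that fact.

We take the idea of covering $K$ by parallelepipeds from \cite{LZZF}, where it is credited to \cite[Section 4]{Totik}. The proof of the covering lemma in \cite[Section 2.3]{LZZF} assumes that $K$ is simple, and no reduction to that case is given. Subdividing $K$ does not immediately provide one, since it can create edge directions that do not occur in \eqref{eq:modulus}. Section~\ref{sec:cover} gives a direct proof for all polytopes.

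\textbf{Network constructions.}
The emulation of polynomials in \cite{LZZF} follows Yarotsky \cite{Yarotsky}, and is developed further in \cite{LFZ}. Shen, Yang, and Zhang \cite{SYZ} approximate continuous functions cell by cell outside a thin exceptional region, with bounds in the ordinary modulus. The closest predecessors of our Theorem~\ref{thm:glue} are the cutoff of Petersen and Voigtlaender \cite[Lemma A.6]{PV}, which restricts a bounded network to a box, and the construction of Jin \cite{Jin}. Jin represents piecewise linear functions on a polytope mesh, away from the cell boundaries, by two hidden layers whose widths count hyperplanes and cells. Related constructions appear in \cite{HJX,LeeYe}. Theorem~\ref{thm:glue} is a variant of these devices, and we apply it to whole columns. Table~\ref{tab:compare} compares the outcome with \cite{LZZF}.

\begin{table}[ht]
\centering\small
\caption{Approximation of $f\in C(K)$ by networks supported in $K$, outside a set of small measure.}
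\label{tab:compare}
\smallskip
\begin{tabular}{lccc}
\toprule
Result & Width & Depth & Error\\
\midrule
\cite[Theorem 1.1]{LZZF} & $\cO(\max\{N^3,N^{d-1}\log N\})$ & $\cO(\log N)$ & $\cO(\tw_K(f,N^{-1})+N^{-\alpha})$\\
Theorem~\ref{thm:main} & $\cO(\max\{N,N^{d-1}\})$ & $2$ & $d\,\tw_K(f,N^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Approximation on a Polytope}

This section derives Theorem~\ref{thm:main} from three short statements.

\subsection{Notations and definitions}

\begin{itemize}
\item Vectors are set in bold, $|S|$ is the size of a finite set $S$, and $\sigma(t)=\max\{t,0\}$ acts on vectors coordinatewise.
\item A parallelepiped is a set $P=\Psi^{-1}([-1,1]^d)$, where $\Psi=(\psi_1,\ldots,\psi_d)$ is an invertible affine map of $\R^d$. We call $\psi_1,\dots,\psi_d$ its coordinates. We say that $P$ is \emph{adapted} to $K$ if $P\subseteq K$ and each edge of $P$ is parallel to an edge of $K$.
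\item Given $N$, we put $n=4N$ and use the Chebyshev nodes
\[
t_m=-\cos(m\pi/n),\qquad m=0,\ldots,n,
\]
which increase from $-1$ to $1$. The \emph{cells} of $P$ are the sets $\Psi^{-1}\big(\prod_{i=1}^d[t_{m_i-1},t_{m_i}]\big)$ with $1\le m_i\le n$.
\end{itemize}

\begin{definition}
A ReLU network with two hidden layers of widths $N_1$ and $N_2$ is a function $\mathcal{A}_2\circ\sigma\circ\mathcal{A}_1\circ\sigma\circ\mathcal{A}_0$, where $\mathcal{A}_0:\R^d\to\R^{N_1}$, $\mathcal{A}_1:\R^{N_1}\to\R^{N_2}$, and $\mathcal{A}_2:\R^{N_2}\to\R$ are affine.
\end{definition}

\subsection{Ideas for proving Theorem~\ref{thm:main}}

The modulus sees only edge directions, so we first cover $K$ by parallelepipeds with those directions. We then check that $f$ varies little on each of their cells. Finally, we assemble functions given on disjoint convex pieces into one network. The following statements carry out these steps. They are independent of one another and are proved in Sections~\ref{sec:cover}--\ref{sec:glue}.

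\begin{theorem}[Covering]\label{thm:cover}
Every polytope $K$ is a finite union of parallelepipeds adapted to $K$.
\end{theorem}

\begin{theorem}[Oscillation]\label{thm:cell}
Let $f:K\to\R$. If $\by$ and $\bz$ lie in the same cell of a parallelepiped adapted to $K$, then $|f(\by)-f(\bz)|\le d\,\tw_K(f,N^{-1})$.
\end{theorem}

\begin{theorem}[Gluing]\label{thm:glue}
Let $\cL$ be a finite set of affine functions on $\R^d$, and let $\cR$ be a finite family of disjoint bounded sets of the form
\begin{equation}\label{eq:region}
R=\{\bx:\ell(\bx)>0\text{ for all }\ell\in\cL_R\},\qquad \cL_R\subseteq\cL.
\end{equation}
For each $R\in\cR$, let $g_R$ be a bounded function on $\R^d$ in the linear span of $1$ and the functions $\sigma(\ell)$, $\ell\in\cL$. Given $\varepsilon>0$, there are compact sets $R'\subseteq R$ with $\sum_R\meas(R\setminus R')<\varepsilon$ and a ReLU network with two hidden layers, of widths $2|\cL|$ and $2|\cR|$, that equals $g_R$ on each $R'$ and vanishes outside $\bigcup_{R\in\cR}R$.
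\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: Cut $K$ into columns.}
By Theorem~\ref{thm:cover}, $K=P_1\cup\dots\cup P_k$ with each $P_j$ adapted to $K$. Let $\Psi_j=(\psi_{j,1},\ldots,\psi_{j,d})$ be the coordinates of $P_j$. The hyperplanes $\psi_{j,i}=\pm1$ cut $\R^d$ into finitely many open convex regions, and a region that meets some $P_j$ is contained in it. Let $D_1,\ldots,D_q$ be the regions that meet $K$. The numbers $k$ and $q$ depend only on $K$.

For each region $D$ in this list, fix one $j$ with $D\subseteq P_j$, and cut $D$ into the \emph{columns}
\begin{equation}\label{eq:column}
R=\{\bx\in D:\ t_{m_i-1}<\psi_{j,i}(\bx)<t_{m_i}\text{ for }1\le i\le d-1\},\qquad 1\le m_1,\ldots,m_{d-1}\le n.
\end{equation}
(For $d=1$ the only column is $D$.) Let $\cR$ be the family of all nonempty columns. They are disjoint, they lie in $K$, and they cover $K$ up to a null set. Each has the form \eqref{eq:region} with
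\[
\cL=\{\pm(\psi_{j,i}-t_m):\ 1\le j\le k,\ 1\le i\le d,\ 0\le m\le n\}.
\]
We have $|\cL|\le 2kd(n+1)$ and $|\cR|\le qn^{d-1}$.

\textbf{Step 2: Interpolate along each column.}
For the column \eqref{eq:column}, let $p_R:\R\to\R$ be the continuous function that is affine between consecutive nodes, constant on $(-\infty,-1]$ and on $[1,\infty)$, and satisfies
\[
p_R(t_m)=f\big(\Psi_j^{-1}(t_{m_1},\ldots,t_{m_{d-1}},t_m)\big),\qquad m=0,\ldots,n.
\]
Put $g_R=p_R\circ\psi_{j,d}$. This function is bounded, and
\[
g_R=p_R(t_0)+\sum_{m=0}^n c_m\,\sigma(\psi_{j,d}-t_m),
\]
where $c_m$ is the jump in the slope of $p_R$ at $t_m$. For $\bx\in R$, the number $g_R(\bx)$ is a convex combination of the values of $f$ at two vertices of a cell of $P_j$ that contains $\bx$. Theorem~\ref{thm:cell} therefore gives
\[
|g_R(\bx)-f(\bx)|\le d\,\tw_K(f,N^{-1}),\qquad \bx\in R.
\]

\textbf{Step 3: Glue.}
Take the network $\tf$ from Theorem~\ref{thm:glue} and put $K'=\bigcup_R R'$. Then $\tf$ vanishes outside $K$, $\meas(K\setminus K')<\varepsilon$, and \eqref{eq:main} holds. The two widths are at most $4kd(4N+1)$ and $2q(4N)^{d-1}$.
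\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

We use three textbook facts \cite[Theorem 1.1, Lemma 3.6, Proposition 1.15]{Ziegler}.
\begin{enumerate}[(a)]
\item A polytope is a finite intersection of closed half-spaces.
\item If $\bv$ is a vertex of $K$ and $\bx\in K$, then $\bx-\bv$ is a nonnegative combination of the directions of the edges leaving $\bv$.
\item (Carath\'eodory) A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subset of them.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
By (a), $K=\{\bx:\ell(\bx)\ge0\text{ for all }\ell\in\mathcal{F}\}$ for a finite set $\mathcal{F}$ of affine functions with gradients of length one. Let $V$ be the vertex set of $K$, and let $\gamma$ be the least positive number among the values $\ell(\bv)$, $\ell\in\mathcal{F}$, $\bv\in V$.

For each $\bv\in V$ and each basis $\be_1,\ldots,\be_d$ chosen from the directions of the edges leaving $\bv$, tile the cone
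\[
\{\bv+s_1\be_1+\dots+s_d\be_d:\ s_1,\ldots,s_d\ge0\}
\]
by a uniform grid in $s_1,\dots,s_d$, fine enough that the closed tiles have diameter at most $\gamma/|V|$. Only finitely many tiles lie in the bounded set $K$, and these are adapted to $K$. We show that they cover $K$.

Write $\bx\in K$ as a convex combination of the vertices, and choose a vertex $\bv$ whose weight is at least $1/|V|$. Since $K$ has interior points, (b) shows that the edge directions at $\bv$ span $\R^d$, so any independent subset of them extends to a basis among them. By (b) and (c), $\bx$ lies in one of the cones at $\bv$, and hence in a tile $P$ of that cone. Let $\ell\in\mathcal{F}$.
\begin{itemize}
\item If $\ell(\bv)=0$, then $\ell$ is nondecreasing along each edge leaving $\bv$. Thus $\ell\ge0$ on the cone, and in particular on $P$.
\item If $\ell(\bv)>0$, then $\ell(\bx)\ge\ell(\bv)/|V|\ge\gamma/|V|\ge\operatorname{diam}P$. As $\ell$ is $1$-Lipschitz, again $\ell\ge0$ on $P$.
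\end{itemize}
Hence $\bx\in P\subseteq K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cell}}\label{sec:cell}

\begin{proof}
Let $P$ be the parallelepiped. We can pass from $\by$ to $\bz$ inside the cell by changing one coordinate at a time. It therefore suffices to prove $|f(\by)-f(\bz)|\le\tw_K(f,N^{-1})$ when $\by\ne\bz$ differ in just one coordinate $\psi_i$.

Let $\bw$ be the vector that increases $\psi_i$ by one and fixes the other coordinates. Then $\be=\bw/\|\bw\|$ belongs to $\mathcal{E}^K$. Write the two values of $\psi_i$ as $\cos(\theta\pm\eta)$, where $0\le\theta-\eta<\theta+\eta\le\pi$. They lie between two consecutive nodes, so $2\eta\le\pi/n<1/N$. By the addition formula,
\[
\|\by-\bz\|=2\|\bw\|\sin\theta\sin\eta,
\]
and the midpoint $\bx=(\by+\bz)/2$ has $i$-th coordinate $\mu=\cos\theta\cos\eta$. This midpoint divides the chord of $P$ in direction $\be$ into segments of lengths $\|\bw\|(1\pm\mu)$. Since $P\subseteq K$,
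\[
\td_K(\be,\bx)\ge\|\bw\|\sqrt{1-\mu^2}\ge\|\bw\|\sin\theta>0.
\]
Thus $\by$ and $\bz$ are the points $\bx\pm\frac h2\td_K(\be,\bx)\be$ for some $h$ with $0<h\le2\sin\eta<1/N$. The claim follows from \eqref{eq:modulus}.
\end{proof}

\section{Proof of Theorem~\ref{thm:glue}}\label{sec:glue}

\begin{proof}
Choose $M$ with $|g_R|\le M$ on $\R^d$ for all $R$. For $\delta>0$, put
\begin{equation}\label{eq:net}
u_R=M\sum_{\ell\in\cL_R}\sigma\!\left(1-\frac{\ell}{\delta}\right),
\qquad
\tf=\sum_{R\in\cR}\big[\sigma(g_R-u_R)-\sigma(-g_R-u_R)\big].
\end{equation}
This is a network of the stated size. Its first layer consists of $\sigma(\ell)$ and $\sigma(1-\ell/\delta)$ for $\ell\in\cL$, and its second layer consists of $\sigma(\pm g_R-u_R)$ for $R\in\cR$.

At a point outside $R$, some $\ell\in\cL_R$ is nonpositive. There $u_R\ge M\ge|g_R|$, and the bracket belonging to $R$ vanishes. On the compact set
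\[
R'=\{\bx:\ell(\bx)\ge\delta\text{ for all }\ell\in\cL_R\}\subseteq R
\]
we have $u_R=0$, and the bracket equals $\sigma(g_R)-\sigma(-g_R)=g_R$. Since the sets $R$ are disjoint, $\tf=g_R$ on $R'$, and $\tf=0$ outside their union. Finally, $R'$ increases to $R$ as $\delta\downarrow0$, so $\sum_R\meas(R\setminus R')<\varepsilon$ for small $\delta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The parameter $\varepsilon$ affects the weights in \eqref{eq:net} but not the widths. As with the cutoffs in \cite{LZZF}, the weights grow when the exceptional set shrinks. Some exceptional set is unavoidable, because a continuous function that vanishes outside $K$ cannot stay close to $f\equiv1$ near the boundary.
\end{remark}

\begin{remark}
For $d\ge2$ the depth in Theorem~\ref{thm:main} cannot be reduced, by an argument from \cite[Section 4]{HLXZ}. Using $\sigma(-t)=\sigma(t)-t$, a network with one hidden layer can be written as an affine function plus $\sum_i c_i\sigma(\ell_i)$, with $c_i\neq0$ and distinct hyperplanes $\{\ell_i=0\}$. It is not differentiable at any point lying on exactly one of these hyperplanes, and such points form an unbounded set unless the sum is empty. If the network vanishes outside $K$, it is therefore affine, and hence zero.
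\end{remark}

\section{Extension to Piecewise Continuous Functions}

The support condition serves in \cite{LZZF} to treat the pieces of a polytope decomposition separately. Here this can be done without increasing the depth.

\begin{corollary}
Let $K_1,\ldots,K_r$ be polytopes with disjoint interiors, and suppose that $f$ agrees on the interior of $K_i$ with some $f_i\in C(K_i)$. For every integer $N\ge1$ and every $\varepsilon>0$, there is a ReLU network $\tf$ with two hidden layers, of widths $\cO(N)$ and $\cO(N^{d-1})$, that vanishes outside $\bigcup_iK_i$ and satisfies
\[
|\tf-f|\le d\,\tw_{K_i}(f_i,N^{-1})\quad\text{on }K_i\setminus E,\qquad i=1,\ldots,r,
\]
where $\meas(E)<\varepsilon$. The implied constants depend only on the polytopes.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each $f_i$ with $\varepsilon/r$, and add the networks. On the interior of $K_i$, all summands but the $i$-th vanish. Let $E$ be the union of the $r$ exceptional sets and the boundaries of the $K_i$.
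\end{proof}

\section{Conclusions and future directions}

The main theorem of \cite{LZZF} follows from a covering by parallelepipeds, one trigonometric estimate, and the explicit network \eqref{eq:net}. The argument is of first order, and it does not address the separate result on analytic functions in \cite[Theorem 1.2]{LZZF}. It would be interesting to find an equally direct construction for Ditzian--Totik moduli of higher order. We have also made no attempt to keep $C_K$ small, and its true dependence on the shape of $K$ remains to be determined.

\begin{thebibliography}{99}

\bibitem{Ditzian} Z.~Ditzian, \emph{Polynomial approximation and $\omega^r_\varphi(f,t)$ twenty years later}, Surv. Approx. Theory, 3 (2007), pp.~106--151.

\bibitem{DT} Z.~Ditzian and V.~Totik, \emph{Moduli of Smoothness}, Springer, New York, 1987.

\bibitem{HLXZ} J.~He, L.~Li, J.~Xu, and C.~Zheng, \emph{ReLU deep neural networks and linear finite elements}, J. Comput. Math., 38 (2020), pp.~502--527.

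\bibitem{HJX} J.~Hu, P.~Jin, and S.~Xu, \emph{Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons}, arXiv:2609.39856, 2026.

\bibitem{Jin} P.~Jin, \emph{Two-hidden-layer ReLU neural networks and finite elements}, arXiv:2403.05809, 2024.

\bibitem{LeeYe} S.~Lee and J.~C.~Ye, \emph{Data topology-dependent upper bounds of neural network widths}, arXiv:2305.16375, 2023.

\bibitem{LFZ} Z.-Y.~Li, F.-L.~Fan, and T.~Zeng, \emph{Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks}, arXiv:2603.11128, 2026.

\bibitem{LZZF} Z.-Y.~Li, S.~Zhang, T.~Zeng, and F.-L.~Fan, \emph{Neural network approximation: A view from polytope decomposition}, arXiv:2601.18264, 2026.

\bibitem{PV} P.~Petersen and F.~Voigtlaender, \emph{Optimal approximation of piecewise smooth functions using deep ReLU neural networks}, Neural Networks, 108 (2018), pp.~296--330.

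\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang, \emph{Deep network approximation characterized by number of neurons}, Commun. Comput. Phys., 28 (2020), pp.~1768--1811.

\bibitem{Totik} V.~Totik, \emph{Polynomial approximation on polytopes}, Mem. Amer. Math. Soc., 232 (2014), no.~1091.

\bibitem{Yarotsky} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017), pp.~103--114.

\bibitem{Ziegler} G.~M.~Ziegler, \emph{Lectures on Polytopes}, Grad. Texts in Math. 152, Springer, New York, 1995.

\end{thebibliography}

\end{document}
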